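# SOURCE COVARIANCE AND THE COMPUTATIONAL COST OF FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## Abstract

Can better training or a better solver make up for a mismatched source covariance? For Gaussian targets they can. We show that for non-Gaussian linear processes, mismatch can be a computational obstruction. Assume that one-way functions secure against polynomial-size circuits exist. For every temporal covariance $B$ and every source covariance $A$ not proportional to it, however close, we construct linear processes with covariance $B$, i.i.d. innovations and a growing number of channels that separate the two sources. Consider smooth polynomial-size fields, trained to inverse-polynomial optimality, whose noise prediction is capped slightly above the typical norm of the noise. With source $B$, every such field has vanishing endpoint Wasserstein error. With source $A$, every such field has error at least a constant fraction of the data scale, even under exact integration. Without the cap or smoothness, source $A$ still forces a constant excess loss per coordinate. Under the sparse parity-with-noise assumption, a loss gap against polynomial-time algorithms also holds for white noise and linear mixtures of independent signs with bounded condition number. For these targets the matched field is a single layer of tanh units.

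## 1 Introduction

A flow-matching model is usually trained from white noise, although any Gaussian source gives a valid flow. Anonymous (2027) proposed choosing the source to minimize finite-step error. They proved that, for Gaussian targets and uniform Euler steps, the target covariance is the unique optimum. In that theory, mismatch only costs steps, and its effect disappears as the solver is refined.

Their experiments show a second effect. Under essentially exact integration, their white-noise and matched models have FIDs of 2.36 and 0.91. The source therefore changes the flow that is learned. Is such a gap always a shortcoming of the architecture or optimizer, or can the source itself make it unavoidable?

We prove that it can be unavoidable. Our targets are linear processes, obtained by filtering i.i.d. innovation frames along time. A matched source undoes the filter, so its population field is as easy to compute as that of one frame. A mismatched source couples the frames. Theorem 1 shows, assuming one-way functions, that arbitrarily weak coupling can make the field intractable. Under a norm cap on the noise prediction, it then makes every smooth, efficient, well-trained flow generate the wrong distribution. Theorem 2 gives an intractable field, under a more specific assumption and at a fixed condition number, when the innovations are just random signs.

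**Closest prior work.** Ahamed et al. (2026) show that ill-conditioned Gaussian and mixture targets slow gradient descent on the flow-matching loss. That cost is governed by the condition number, whereas ours is superpolynomial at any fixed mismatch.

Montanari & Vu (2025) exhibit easily sampled targets on which efficient, near-optimal, sufficiently Lipschitz diffusion drifts fail, assuming a conjectured information–computation gap. We adopt their approach of comparing a field with efficient competitors and imposing a regularity condition. Their noise is isotropic, and they do not compare sources. Ghio et al. (2024) compare diffusion and autoregressive paths using spin-glass methods.

Gupta et al. (2024) prove from one-way functions that posterior sampling can be hard when unconditional scores are easy. Our construction borrows their layout: some coordinates store a seed, others store a function of it, and the seed becomes readable first. Their measurement erases the seed coordinates, which amounts to infinitely anisotropic noise. We reverse the reading order with arbitrarily small anisotropy, identify matching as the choice that prevents this, and bound the endpoint error of trained flows. Random codebooks with sharp noise thresholds also appear in the query lower bounds of Xun & Price (2026).

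## 2 Source covariance and computational cost

A sequence has $L$ frames and $C$ channels. The target $\mu$ is the law of
$$x_1=M\xi\in\mathbb R^{L\times C},$$
where $M$ is invertible and the rows of $\xi$ are i.i.d. from a *frame law* $\nu$ with mean zero and covariance $I_C$. Every channel has temporal covariance $B=MM^\top$.

The source $x_0$ is independent of $x_1$ and has i.i.d. columns $\mathcal N(0,A)$, with $A\succ0$. The interpolation $x_t=(1-t)x_0+tx_1$ has law $p_t$ and population field $v^*(x,t)=\mathbb E[x_1-x_0\mid x_t=x]$. We write $|\cdot|$ for the Frobenius norm and $\|x\|_A=|A^{-1/2}x|$.

### 2.1 Innovation coordinates and the mismatch index

Put $Q=M^\top A^{-1}M$ and $\Sigma=Q^{-1}$. Then
$$M^{-1}x_t/t=\xi+sW,\qquad s=(1-t)/t,\tag{1}$$
where $W$ has i.i.d. columns $\mathcal N(0,\Sigma)$. We call $s$ the noise level.

**Proposition 1 (matching decouples the frames).** *If $A=B$, then $M^{-1}v^*(My,t)$ is the white-noise population field of $\nu$, applied separately to each row of $y$.*

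Indeed, $\Sigma=I$ makes the rows of $(M^{-1}x_0,M^{-1}x_1)$ independent. A multiple of $B$ only rescales the noise level. For general $A$, define
$$\gamma=\min_{\emptyset\ne J\subseteq[L]}\det(\Sigma_J)^{1/|J|},\qquad \Gamma=\gamma\max_iQ_{ii},\tag{2}$$
where $\Sigma_J$ is a principal submatrix.

**Proposition 2 (mismatch index).** *If no coordinate vector is an eigenvector of $Q$, then $\Gamma>1$. If $L=2$ and $Q$ has equal diagonal entries and condition number $\kappa$, then $\Gamma=(\sqrt\kappa+1/\sqrt\kappa)/2$.*

### 2.2 Efficient fields and training

Fix $L,M,A$, and let $C\to\infty$ through powers of two. Fields are defined for $0\le t\le T=1-1/C$. The loss is
$$\mathcal L(v)=\int_0^T\mathbb E|v(x_t,t)-(x_1-x_0)|^2\,dt,$$
and the excess loss is $\mathcal L(v)-\mathcal L(v^*)$. We write $P_v$ for the law at time $T$ of the exact solution of $\dot x=v(x,t)$ started from the source.

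A field has *size at most $S$* if a Boolean circuit with $S$ gates computes it within $2^{-\sqrt C}$ on $|x|\le C$, given $x$ and $t$ rounded down to multiples of $2^{-C}$. No architecture is prescribed.

Given constants $a$ and $K>1$, a field that is piecewise continuous in time is *admissible* if it satisfies three conditions.

- **Growth:** $|v(x,t)|\le C^a+2|x|$.
- **Smoothness:** its first and second spatial partial derivatives are continuous and bounded by $C^a$.
- **Cap:** $\|x-tv(x,t)\|_A\le K\sqrt{LC}$ for $t\ge1/2$.

The quantity $x-tv$ is the model's prediction of $x_0$, and $\|x_0\|_A$ concentrates at $\sqrt{LC}$. For every $K>1$, imposing the cap on a population field costs exponentially little loss (Appendix A.3).

An admissible field is *$(S,\delta)$-trained* if replacing it on an initial time interval by an admissible field of size at most $S$ never lowers the loss by more than $\delta$. Interval endpoints are multiples of $2^{-C}$. In particular, a field is trained if $S+O(C^2)$ additional gates cannot improve its loss by more than $\delta$ within the admissible class.

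Polynomial-size trained fields exist for every source whenever $S$ and $1/\delta$ are polynomial. Start from $v=\mathbf 1_{\{t\ge1/2\}}x/t$, whose loss is $O(C)$, and make improving replacements. There are at most $O(C/\delta)$ of them, and each adds $S+O(C^2)$ gates.

### 2.3 Endpoint error of trained flows

**Theorem 1 (separation at any mismatch).** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $L\ge2$, $M$ and $A$ with $\Gamma>1$. Fix $a\ge a_0$, where $a_0$ is an absolute constant, and $K$ with*
$$1<K^2<1+\frac{\Gamma-1}{L}.\tag{3}$$
*There are frame laws $\nu_C$, samplable by polynomial-size circuits, polynomials $S(C)$ and $1/\delta(C)$, and a constant $c>0$ with the following properties.*

*(a) With source $B$, some admissible field of size at most $S$ has excess loss at most $\delta$. Every $(S,\delta)$-trained field satisfies*
$$W_2(P_v,\mu)=O(C^{-1/2}).$$

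*(b) With source $A$, every polynomial-size family of fields obeying the growth bound has excess loss at least $cC$ for large $C$.*

*(c) With source $A$, every polynomial-size family of $(S,\delta)$-trained fields satisfies, for large $C$,*
$$W_2(P_v,\mu)\ge c\sqrt C.$$

Since $\mathbb E|x_1|^2=C\operatorname{tr}B$, the error in (c) is a constant fraction of the data scale. The constant does not depend on which polynomial bounds the size.

**Corollary 1 (uniqueness of matching).** *If $A$ is not a multiple of $B$, then $\Gamma>1$ for $M=B^{1/2}O$ and almost every orthogonal $O$. Also $\Gamma>1$ for white noise and the stationary AR(1) filter with any correlation $0<|\rho|<1$. Theorem 1 applies in both cases.*

Together with Proposition 1, this characterizes matching under the cryptographic assumption. Among Gaussian sources chosen from $B$ alone, only its multiples keep the field of every linear process as tractable as that of its frames.

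**Scope.** The result is worst-case and asymptotic in $C$, and $c$ depends on the mismatch. The cap prevents a field from repairing a failed trajectory by moving unusually fast in regions that training never visits. By Proposition 2, any prescribed $K$ is covered at $L=2$ and a sufficiently large constant condition number.

### 2.4 Independent signs

The frames in Theorem 1 contain a cryptographic construction. A loss gap also occurs with one channel and no such structure in the innovations.

We use the constant-noise form of the *sparse parity-with-noise assumption* (cf. Feige, 2002; Alekhnovich, 2003). Draw $z$ uniformly from $\mathbb F_2^n$. A sample consists of three independent uniform indices and the sum of those bits of $z$, flipped with probability $\eta$. The assumption is that, for every fixed $\eta\in(0,1/2)$, polynomial-size circuits have advantage $o(1)$ in distinguishing $O(n)$ samples from samples with uniform labels.

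**Theorem 2 (linear mixtures of signs).** *Under this assumption, there are absolute constants $\kappa_0,c>0$ and, for $L$ in an arithmetic progression, efficiently samplable random matrices $M$ with $\kappa_0^{-1}I\preceq B\preceq\kappa_0I$ such that the following holds for $\xi$ uniform on $\{\pm1\}^L$.*

*(a) With source $B$,*
$$v^*(x,t)=\frac{M\tanh\!\big(tM^{-1}x/(1-t)^2\big)-x}{1-t},$$
*and $N$ uniform Euler steps on $[0,1]$ have endpoint $W_2$ error $O(N^{-3/2})\sqrt{\operatorname{tr}B}$, uniformly in $L$.*

*(b) With white noise, every randomized polynomial-time algorithm mapping $(M,x,t)$ to a velocity $v$ satisfies, for large $L$,*
$$\mathbb E\int_{1/2}^{2/3}|v(x_t,t)-v^*(x_t,t)|^2\,dt\ge cL.$$
*The expectation includes $M$.*

Training data can be generated from $M$, so (b) covers every polynomial-time training procedure with an efficiently evaluable output. Hard phases in linear estimation of binary signals have been predicted from message passing (Barbier et al., 2019). Here hardness follows from a reduction, for invertible matrices of bounded condition number. Part (b) concerns the loss and makes no endpoint claim.

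## 3 A frame law with two noise thresholds

Each frame stores a short key in a few channels. Its remaining channels, the *bulk*, can hold codewords shifted by a pseudorandom function of the key. Under matched noise, the key becomes readable just before the bulk reveals any structure. Under mismatched noise, other frames help to cancel noise in the bulk, and the order reverses.

### 3.1 Rates and codes

For $q$ a power of two, identify $\mathbb F_q$ with $q$ equally spaced reals of mean zero and variance one. They lie in $[-\sqrt3,\sqrt3]$ and have spacing $\varsigma=\sqrt{12/(q^2-1)}$. We write $\oplus$ for field addition and $U$ for a vector of independent uniform symbols.

By (3), we can fix $K_1>K$ and $\theta\in(0,1)$ with
$$\theta^6(\Gamma+L-1)>K_1^2L.\tag{4}$$
For a noise level $\sigma$, put
$$R(u)=\log(2\sqrt3)-\tfrac12\log(2\pi eu),\qquad R_1=R(\theta^2\gamma\sigma^2),\qquad R_2=R(\theta^4\gamma\sigma^2).$$

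**Lemma 1 (ordering of thresholds).** *For all small $\sigma$ and then all large $q$, there are $0<\tau_1<\tau_2$ such that, with $W\sim\mathcal N(0,\Sigma)$ and $Z\sim\mathcal N(0,1)$,*
$$I(U_J;U+\sqrt\theta\,\sigma W)<|J|R_1\quad\text{for all nonempty }J\subseteq[L],\tag{5}$$
$$R_1<I(U_1;U_1+\tau Z)<R_2\quad\text{for }\tau_1\le\tau\le\tau_2.\tag{6}$$

We choose $\sigma$ and $\tau_2$ so that $t_*=1/(1+\sigma)>1/2$ and $1/(1+\tau_2)$ are dyadic. We also require
$$(K_1+3)\sigma\sqrt L<\sqrt{\lambda_{\min}(Q)},\qquad \varsigma<(\theta^2-\theta^3)\sqrt\gamma\,\sigma.\tag{7}$$
None of these parameters depends on $C$.

**Lemma 2 (codes).** *Let $W\sim\mathcal N(0,\Omega)$ in $\mathbb R^l$, with $\Omega\succ0$. Suppose $I(U_J;U+W)<|J|R$ for every nonempty $J\subseteq[l]$. For some $c>0$ and all large $k$, there is a multiset $\mathcal C\subset\mathbb F_q^k$ of size $e^{Rk+o(k)}$ with the following properties.*

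*(i) A uniform word of $\mathcal C$ has pairwise independent uniform symbols.*

*(ii) For any shifts $u_1,\dots,u_l$, draw independent rows uniformly from $\mathcal C\oplus u_i$ and add an independent copy of $W$ to each column. The result is within total variation $e^{-ck}$ of a noisy array of independent uniform symbols.*

*(iii) If also $R<I(U_1;U_1+\tau Z)$ for a given $\tau$, there are shifts $u^+,u^-$ for which uniform words of $\mathcal C\oplus u^+$ and $\mathcal C\oplus u^-$ are at total variation at least $1-e^{-ck}$ after adding white noise of any level at most $\tau$.*

Let $\mathcal C_1$ be the code for $(l,\Omega,R)=(L,\theta\sigma^2\Sigma,R_1)$, with shifts $u^\pm$ for $\tau=\tau_2$. Let $\mathcal C_2$ be the code for $(1,\tau_1^2,R_2)$.

### 3.2 The target and its decoy

Take $k=\lceil\beta\log C\rceil$, where the constant $\beta$ is chosen last. Both codes then have polynomial size. Put $n=\lfloor\sqrt C\rfloor$, $m=\lfloor C/k\rfloor-n$ and $C'=mk=(1-o(1))C$.

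One-way functions yield an efficiently computable generator $G:\{\pm1\}^n\to(\mathbb F_q^k)^m$ whose output polynomial-size circuits distinguish from uniform with negligible advantage (Håstad et al., 1999). *Negligible* means smaller than every inverse polynomial.

A frame from $\nu_C$ is generated with independent draws as follows.

1. Draw a uniform key $z\in\{\pm1\}^n$. Fill key block $j\le n$ with a uniform word of $\mathcal C_1\oplus u^{z_j}$.
2. With probability $1/2$ the frame is *active*: fill bulk block $j\le m$ with a uniform word of $\mathcal C_2\oplus G(z)_j$. Otherwise it is *idle*: its whole bulk is uniform on $\{\pm\sqrt{C'}e_j:j\le C'\}$.
3. Fill the fewer than $k$ remaining channels with uniform symbols.

Given its key and type, the frame has mean zero and identity covariance, by Lemma 2(i). Its norm is $O(\sqrt C)$.

The *decoy* frame law is identical except that an active bulk consists of independent uniform symbols. Write $\mu^0$, $p_t^0$ and $v^0$ for the resulting target, path and population field.

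**Lemma 3 (the decoy cannot be detected).** *Under source $B$ at noise level $\tau_1$, the noisy target and decoy are within total variation $Lme^{-ck}$. Under source $A$ at level $\sqrt\theta\,\sigma$, polynomial-size circuits distinguish them with advantage at most $2ne^{-ck}$ plus a negligible term.*

Let $i$ maximize $Q_{ii}$. Call a sequence *special* if frame $i$ is active and all other frames are idle. This has probability $2^{-L}$.

**Lemma 4 (the decoy is far from the target).** *Draw $x_{t_*}$ from the decoy interpolation with source $A$. Except with probability $e^{-cC}$, the point $x_{t_*}/t_*$ has $\|\cdot\|_A$-distance greater than $K_1\sigma\sqrt{LC}$ from every special point of $\operatorname{supp}\mu$. If the decoy draw is special, the same holds for every point of $\operatorname{supp}\mu$.*

Lemma 3 will force an efficient trained flow to follow the decoy until $t_*$. Lemma 4 then places it farther from the target than the cap allows it to travel.

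## 4 Conclusion and future work

Under standard cryptographic assumptions, the source covariance can decide whether a flow-matching field is efficiently computable. For linear processes, matching always reduces the field to that of one frame. Any other Gaussian source can leave capped, smooth, efficient trained flows with an error that exact integration does not remove. We do not claim that this mechanism causes the gap observed on motion data. Two questions remain open: whether an endpoint lower bound holds for independent signs, and how much mismatch scalar innovations can tolerate.

## A Proofs

**Setting.** The constant $c>0$ may change between occurrences. In A.1–A.4, constants may depend on the parameters fixed before $\beta$. The exponents in $C^{O(a)}$ and the constants in $e^{-ck}$ do not depend on $\beta$.

### A.1 Mismatch, thresholds and codes

*Proof of Proposition 2.* Write $\det\Sigma_J$ as a product of successive Gaussian conditional variances. The factor for coordinate $j$ is at least its variance given all other coordinates, namely $1/Q_{jj}$. The first factor is $\Sigma_{jj}$, and Cauchy–Schwarz gives $\Sigma_{jj}Q_{jj}>1$ unless $e_j$ is an eigenvector. Hence $\Gamma>1$.

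In the two-frame case, $Q_{11}$ is the arithmetic mean of the eigenvalues of $Q$, and $1/\gamma$ is their geometric mean. ∎

*Proof of Corollary 1.* The vector $e_j$ is an eigenvector of $Q$ only if $Oe_j$ lies in an eigenspace of $B^{1/2}A^{-1}B^{1/2}$. These are proper subspaces, so this event has measure zero.

For AR(1), $M_{lj}=c_j\rho^{l-j}\mathbf 1_{\{l\ge j\}}$ with $c_j>0$. Thus $Q_{ij}=c_ic_j\sum_{l\ge\max(i,j)}\rho^{2l-i-j}\neq0$ for all $i,j$. ∎

*Proof of Lemma 1.* First replace $U$ by $V$, uniform on $[-\sqrt3,\sqrt3]^L$, and put $h_0=\log(2\sqrt3)$. For $Y=V+sW$, the differential entropy satisfies $h(Y)\to Lh_0$ as $s\to0$. The chain rule and conditioning on $W$ give
$$h(Y\mid V_J)\ge\tfrac12\log\det(2\pi es^2\Sigma_J)+(L-|J|)h_0.$$
Hence $I(V_J;Y)\le|J|R(\gamma s^2)+o(1)$. Similarly, $I(V_1;V_1+\tau Z)=R(\tau^2)+o(1)$.

Multiplying the argument of $R$ by $\theta$ increases it by a fixed positive amount. For small $\sigma$, this gives (5), and (6) at $\tau^2=\theta^3\gamma\sigma^2$, for $V$.

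Each mutual information is a difference of entropies of Gaussian-smoothed, uniformly bounded vectors. These entropies converge as $q\to\infty$, so the strict inequalities hold for $U$. Continuity in $\tau$ supplies the interval. ∎

*Proof of Lemma 2.* We use the soft-covering method (Han & Verdú, 1993; Steinberg, 1998), with concentration over the codebook as in Cuff (2016).

Let $p_0$ be the density of a noisy uniform $l\times k$ array. Put $F(x,y)=p(y\mid x)/p_0(y)$, and let $F_J(x_J,y)$ be its average over the rows outside $J$. Choose $\eta>0$ with $I(U_J;U+W)\le|J|R-2\eta$ for all nonempty $J$, and set
$$\widetilde F=F\,\mathbf 1\{F_J\le e^{k(|J|R-\eta)}\text{ for all nonempty }J\}.$$
Under the joint input–output law, $\log F_J$ is a sum of $k$ i.i.d. terms that are bounded above and have mean $I(U_J;U+W)$. Chernoff's bound gives $\mathbb E_x\mathbb E_{y\sim p_0}(F-\widetilde F)\le e^{-ck}$.

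Draw $D=\lceil e^{Rk}\rceil$ independent uniform words and fix the shifts. The output density divided by $p_0$ is the average of $F$ over all $D^l$ index tuples. Tuples with a repeated index have total weight at most $l^2/D$.

Fix $y$, and average $\widetilde F$ over the other tuples. Terms with disjoint indices are independent. Suppose two tuples share $r\ge1$ indices, which occupy positions $J$ in the first. Given the shared words, the two terms are independent, and the first has conditional mean at most $e^{k(rR-\eta)}$. The second has mean at most one, so their covariance is at most $e^{k(rR-\eta)}$. Such pairs have weight $O(D^{-r})$. The variance of the average is therefore $O(e^{-\eta k})$, uniformly in $y$. It follows that the expected total variation in (ii) is at most $e^{-ck}$.

Changing one word changes this distance by at most $l/D$. By McDiarmid's inequality, it exceeds its mean by $D^{-1/4}$ with probability at most $\exp(-2\sqrt D/l^2)$. A union bound over the $q^{kl}$ shifts gives a codebook satisfying (ii).

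Next take distinct nonzero vectors $b_1,\dots,b_k\in\{0,1\}^r$, with $r=\lceil\log_2(k+1)\rceil$. Add to every word each vector $(\langle\alpha,b_j\rangle)_{j\le k}$ with $\alpha\in\mathbb F_q^r$. The $b_j$ are pairwise linearly independent, which gives (i). The size grows by a factor $k^{O(1)}$, and (ii) survives because the new code is a mixture of shifts of the old one.

For (iii), now let $F$ be the likelihood ratio for one row and white noise of level $\tau$. Choose $\eta>0$ with $R+2\eta\le I(U_1;U_1+\tau Z)$, and put
$$E_u=\{y:F(x,y)>e^{k(R+\eta)}\text{ for some }x\in\mathcal C\oplus u\}.$$
Markov's inequality gives $p_0(E_u)\le e^{-ck}$. Draw $u^+,u^-$ independently and uniformly. A noisy word of $\mathcal C\oplus u^-$ then has law $p_0$ independently of $u^+$, so it lies in $E_{u^+}$ with probability at most $e^{-ck}$. A noisy word of $\mathcal C\oplus u^+$ lies in $E_{u^+}$ except with probability $e^{-ck}$. This is the lower-tail Chernoff bound for $\log F$, which applies because $\mathbb EF^{-1}=1$ under the joint law. Some fixed pair of shifts makes the sum of both errors exponentially small. Smaller noise levels follow by data processing. ∎

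### A.2 The decoy (Lemmas 3 and 4)

*Proof of Lemma 3.* Under source $B$, condition on all keys and types and apply Lemma 2(ii) to each active bulk block.

Under source $A$, apply it to each of the $n$ key blocks, jointly across the $L$ frames. For either target, replacing all key blocks by uniform symbols changes the noisy law by at most $ne^{-ck}$. The keys then enter the true target only through $G$. Replacing the $L$ generator outputs by uniform strings changes any polynomial-size test negligibly. After this replacement the two laws coincide. ∎

*Proof of Lemma 4.* Write $M^{-1}x_{t_*}/t_*=y=\xi+\sigma W$ and let $M\xi'\in\operatorname{supp}\mu$. The distance in question is $|Q^{1/2}(y-\xi')|$. We bound it from below by keeping only the bulk columns. Except with exponentially small probability, $|Q^{1/2}W|\le2\sqrt{LC}$.

Suppose some frame is idle in one of $\xi,\xi'$ and its two bulks differ. The spike coordinate gives $|\xi-\xi'|\ge\sqrt{C'}-\sqrt3$, and the first condition in (7) proves the bound. For both assertions, the only remaining case is that $\xi$ and $\xi'$ are special and their bulks agree outside row $i$.

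The matrix $Q^\perp=Q-Qe_ie_i^\top Q/Q_{ii}$ annihilates $e_i$, and $\Sigma^{1/2}Q^\perp\Sigma^{1/2}$ is a projection of rank $L-1$. Therefore
$$|Q^{1/2}(y-\xi')|^2=Q_{ii}\big|\xi_i+\sigma(QW)_i/Q_{ii}-\xi_i'\big|^2+\sigma^2\chi^2,\tag{A.1}$$
where $\chi^2$ has $(L-1)C'$ degrees of freedom and does not depend on $\xi'$. It exceeds $\theta(L-1)C'$ except with exponentially small probability.

Given $W$, the decoy row $\xi_i$ is uniform on the symbol grid. Comparing the volumes of grid cells and a ball, and using $q\varsigma\ge2\sqrt3$, any ball of radius $\rho\sqrt{C'}$ has probability at most
$$\Big(\frac{\sqrt{2\pi e}\,(\rho+\varsigma/2)}{2\sqrt3}\Big)^{C'}.$$
There are at most $2^n|\mathcal C_2|^m=e^{(R_2+o(1))C'}$ choices of $\xi_i'$. With $\rho=\theta^3\sqrt\gamma\,\sigma$, the union bound is
$$e^{o(C)}\Big(\frac{\rho+\varsigma/2}{\theta^2\sqrt\gamma\,\sigma}\Big)^{C'}\le e^{-cC}$$
by (7). Outside these events, (A.1) is at least $\theta^6(\Gamma+L-1)\sigma^2C'$. Condition (4) finishes the proof. ∎

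### A.3 Regularity, loss comparison and stability

All targets in this subsection have norm $O(\sqrt C)$.

**Regularity and the cap.** A population field equals $(\bar x_1-x)/(1-t)$, where $\bar x_1$ is the posterior mean. Derivatives of posterior means are posterior cumulants multiplied by powers of $1/(1-t)\le C$. Their first two spatial derivatives, and their time derivative on $|x|\le C$, are thus bounded by an absolute power of $C$.

Let $K'=(1+K)/2$. Choose a smooth radial map $\pi$ into the $\|\cdot\|_A$-ball of radius $K\sqrt{LC}$ that has bounded first and second derivatives and is the identity on the ball of radius $K'\sqrt{LC}$. *Capping* replaces $v$ by $(x-\pi(x-tv))/t$ for $t\ge1/2$. This operation is $O(1)$-Lipschitz in $v$.

For a population field, $x-tv^*=\mathbb E[x_0\mid x_t=x]$. By Jensen's inequality, capping changes it in mean square by at most
$$O(1)\,\mathbb E\big(\|x_0\|_A-K'\sqrt{LC}\big)_+^2\le e^{-cC}.\tag{A.2}$$

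The loss involves the clean target, which an efficient test can tell apart from the decoy. The next lemma shows that loss *differences* need only noisy data. Its device of regressing on less noisy observations is familiar from Moran et al. (2020).

**Lemma A.1 (loss comparison).** *Fix $s_0>0$ and $t_1$ with $(1-t_1)/t_1>s_0$. Let $v,w$ be bounded by $C^{O(a)}(1+|x|)$, and let $\Delta_\mu(v,w)$ be the loss of $v$ minus that of $w$ on $[0,t_1]$. If $\mu$ and $\mu^0$ at noise level $s_0$ are within total variation $\varepsilon$, then*
$$|\Delta_\mu(v,w)-\Delta_{\mu^0}(v,w)|\le C^{O(a)}\varepsilon+\text{negligible}.$$
*If $v,w$ have polynomial size, it suffices that polynomial-size tests have advantage at most $\varepsilon$ plus a negligible term.*

*Proof.* Let $Z,Z'$ be independent source draws. Put $Y=x_1+s_0Z'$ and $g(t)=\sqrt{(1-t)^2-t^2s_0^2}$, which is bounded away from zero on $[0,t_1]$. Then $tY+gZ=tx_1+(1-t)x_0$, where $x_0=(ts_0Z'+gZ)/(1-t)$ is a source draw independent of $x_1$.

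Since $ts_0^2+gg'=-(1-t)$, Gaussian regression gives $\mathbb E[Y+g'Z\mid x_0,x_1]=x_1-x_0$. Hence
$$\Delta_\mu(v,w)=\int_0^{t_1}\mathbb E\big[|v-Y-g'Z|^2-|w-Y-g'Z|^2\big]\,dt,$$
with both fields evaluated at $(tY+gZ,t)$. This is the mean of a statistic of $Y$ and independent randomness.

Restricting to $|Y|,|Z|\le C/2$ changes the mean negligibly and bounds the statistic by $C^{O(a)}$. Accepting with probability affine in the statistic gives a test. If the fields have polynomial size, so does this test, up to negligible rounding error. ∎

The next lemma follows the interpolation argument of Huang et al. (2024).

**Lemma A.2 (stability).** *Let $w$ be a population field with path $p_t$. Let $v$ be admissible, with flow marginals $\hat p_t$. There is $b=b(a)$ such that, for large $C$ and $t_1\le T$,*
$$\mathrm{TV}(\hat p_{t_1},p_{t_1})\le C^b\Big(\int_0^{t_1}\mathbb E_{p_t}|v-w|^2\,dt\Big)^{1/4}.$$

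*Proof.* Put $e=v-w$, so that $\partial_tp_t+\operatorname{div}(p_tv)=\operatorname{div}(p_te)$. Transport by the flow of $v$ preserves the $L^1$ norm of signed densities. Duhamel's formula gives
$$\|\hat p_{t_1}-p_{t_1}\|_1\le\int_0^{t_1}\|\operatorname{div}(p_te)\|_1\,dt.$$
Taylor's formula gives $\|\partial_jf\|_1\le2\|f\|_1/h+h\|\partial_j^2f\|_1/2$ for all $h>0$. Hence $\|\partial_jf\|_1\le2\|f\|_1^{1/2}\|\partial_j^2f\|_1^{1/2}$.

Apply this to $f=p_te_j$. We have $\|f\|_1\le(\mathbb E_{p_t}|e|^2)^{1/2}$. Also $\|\partial_j^2f\|_1\le C^{O(a)}$, by the bounds on $v,w$ and because $p_t$ is a Gaussian mixture with column covariance at least $C^{-2}A$. Sum over $j$ and apply Jensen's inequality in time. ∎

### A.4 Separation at any mismatch (Theorem 1)

Set $\delta=C^{-4(b+4a+2)}$. By Lemma A.2, an integrated squared field error of $2\delta$ gives total variation $O(C^{-4a-2})$. Choose $\beta$ so large that each term $C^{O(a)}e^{-ck}$ below is $o(\delta)$. Finally, let $S$ be a polynomial bounding the sizes of the two competitors constructed below.

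**The decoy field has polynomial size for either source.** The noise is independent across columns. Under the decoy, the $L\times k$ key blocks, the bulk and the leftover columns are independent. Each key block has at most $(2|\mathcal C_1|)^L$ atoms. The bulk is a mixture of $(2C'+1)^L$ laws, each a product over columns with at most $q^L$ atoms per column. The posterior mean can therefore be computed by direct summation. Its capped field is admissible, by A.3.

**Proof of (a).** We build a competitor for source $B$ in two pieces, switching at $t_1=1/(1+\tau_2)$.

Before $t_1$, use $v^0$. We have
$$\Delta_\mu(v^*,v^0)=-\int_0^{t_1}\mathbb E_{p_t}|v^*-v^0|^2\,dt,\qquad\Delta_{\mu^0}(v^*,v^0)\ge0.$$
Lemmas 3 and A.1, with $s_0=\tau_1$, show that the integral is $o(\delta)$.

After $t_1$, let $z$ collect all $Ln$ key bits, and let $\ell_j(x,t)$ be the posterior mean of $z_j$ given its own noisy block. Lemma 2(iii) gives $\mathbb E(\ell_j-z_j)^2\le4e^{-ck}$. Thus $\ell_jz_j\ge1/2$ for all $j$, except with probability $16Lne^{-ck}$.

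Let $\bar x_z$ be the posterior mean of $x_1$ given $x_t$ and the keys. It is efficiently computable from $z$, because frames are independent, an active bulk is a product of polynomial-size blocks, and an idle bulk has $2C'$ atoms. Fix an efficiently computable smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1/4,1/4]$ and equals one outside $(-1/2,1/2)$. Define
$$\hat x=\bar x_{\operatorname{sign}\ell}\prod_j\chi(\ell_j).$$
The cutoff vanishes near every point where a sign changes. Hence $\hat x$ is smooth, with derivatives bounded by an absolute power of $C$. Since $\mathbb E[x_1\mid x_t]=\mathbb E[\bar x_z\mid x_t]$,
$$\mathbb E\big|\hat x-\mathbb E[x_1\mid x_t]\big|^2\le\mathbb E|\hat x-\bar x_z|^2=O(Cne^{-ck}).$$
Use the field $(\hat x-x)/(1-t)$ after $t_1$, and cap both pieces. For a large enough absolute $a_0$, the result is admissible. By (A.2), its excess loss is at most $\delta$.

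A trained field therefore has excess loss at most $2\delta$, so $\mathrm{TV}(P_v,p_T)=O(C^{-4a-2})$. By the growth bound, its endpoint has norm at most $e^2(|x_0|+C^a)$. A maximal coupling and Cauchy–Schwarz give
$$W_2^2(P_v,p_T)\le O(C^{2a})\,\mathrm{TV}(P_v,p_T)^{1/2}=O(1/C).$$
Finally, $W_2(p_T,\mu)\le(1-T)(\mathbb E|x_1-x_0|^2)^{1/2}=O(C^{-1/2})$.

**Proof of (b).** Consider the event that $x/t_*$ is within $\|\cdot\|_A$-distance $K_1\sigma\sqrt{LC}$ of a special point of $\operatorname{supp}\mu$. Its probability under $p_{t_*}$ is at least $2^{-L}-o(1)$, since $K_1>1$. Under $p^0_{t_*}$ it is at most $e^{-cC}$, by Lemma 4. Data processing gives $\mathrm{KL}(p_{t_*}\|p^0_{t_*})\ge cC$.

The mismatched-estimation identity for Gaussian channels (Verdú, 2010), written in our time variable, is
$$\mathrm{KL}(p_{t_*}\|p^0_{t_*})=\int_0^{t_*}\frac t{1-t}\,\mathbb E_{p_t}\|v^*-v^0\|_A^2\,dt.$$
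Thus $v^0$ has excess loss at least $cC$ on $[0,t_*]$ under the true target.

Let $v$ have polynomial size and obey the growth bound. Since $\Delta_{\mu^0}(v,v^0)\ge0$, Lemmas 3 and A.1, with $s_0=\sqrt\theta\,\sigma$ and $t_1=t_*$, give $\Delta_\mu(v,v^0)\ge-o(1)$. This proves (b).

**Proof of (c).** Let $w$ be the capped decoy field and $v$ a polynomial-size trained field. On $[0,t_*]$, training gives $\Delta_\mu(v,w)\le\delta$. Lemmas 3 and A.1 and the bound (A.2) yield
$$\int_0^{t_*}\mathbb E_{p_t^0}|v-v^0|^2\,dt\le\Delta_{\mu^0}(v,w)+e^{-cC}\le2\delta.$$
By Lemma A.2, the flow of $v$ at time $t_*$ is within total variation $o(1)$ of $p^0_{t_*}$. By Lemma 4, with probability at least $2^{-L}-o(1)$, the point $x(t_*)/t_*$ is farther than $K_1\sigma\sqrt{LC}$ from $\operatorname{supp}\mu$.

Along the flow, $\frac d{dt}(x/t)=-(x-tv)/t^2$. The cap therefore gives
$$\Big\|\frac{x(T)}T-\frac{x(t_*)}{t_*}\Big\|_A\le K\sqrt{LC}\int_{t_*}^1\frac{dt}{t^2}=K\sigma\sqrt{LC}.$$
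On the event above, $x(T)$ has distance at least $(K_1-K)\sigma\sqrt{LC}-o(1)$ from the support of $\mu$. The norms $\|\cdot\|_A$ and $|\cdot|$ are equivalent uniformly in $C$, so $W_2(P_v,\mu)\ge c\sqrt C$. ∎

### A.5 Linear mixtures of signs (Theorem 2)

**Proof of (a).** The formula follows from Proposition 1. In one innovation coordinate, put $s_j=j/(N-j)$ and $u_j=x_j/(1-j/N)$. Euler's method becomes
$$u_{j+1}=u_j+(s_{j+1}-s_j)\tanh(s_ju_j),\qquad u_0\sim\mathcal N(0,1),$$
and its output is $\tanh((N-1)u_{N-1})$. The sign of $u_j$ is constant and $|u_j|$ increases. Thus $|u_{N-1}|\ge\frac N2\tanh\big(\frac{N-2}2|u_0|\big)$.

For $N\ge3$, the output differs from $\operatorname{sign}u_0$ by at most $2\exp(-cN^2\min\{N|u_0|,1\})$, whose mean square is $O(N^{-3})$. These errors are independent and centred across coordinates. Multiplying by $M$ gives the bound.

**The matrix for (b).** We choose constants in the order $\alpha,h,D,p,b,\lambda$; the symbols are local to this subsection. Draw $m=\alpha n$ *equations*, each with $h$ independent uniform slots in $[n]$. The signs $\xi$ encode uniform bits $z_j$ for $j\le n$, together with $c_i$ and $r_{i,0},\dots,r_{i,b-1}$ for $i\le m$. Define the integers
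$$w_i=c_i+\sum_{j\text{ a slot of }i}z_j+2\sum_{l<b}2^lr_{i,l},$$
and write $z(i)$ for the parity of the middle sum.

Let $F$ have one row measuring each sign directly, with weight $1/20$ for the $c_i$ and weight $\lambda$ for all others. Add a row measuring $10w_i$, up to a known constant, unless equation $i$ contains a variable that occupies more than $D$ slots in total. By Markov's inequality, large $D$ omits an expected fraction at most $0.001$ of these rows.

The rows and columns of $F$ have bounded $\ell_1$ norms, and the direct rows bound $F^\top F$ from below. Hence $M=(F^\top F)^{1/2}$ has the required spectrum.

Let $t$ be uniform on $[1/2,2/3]$, so that $s=t/(1-t)\in[1,2]$. For $o=sF\xi+Z$ with standard Gaussian $Z$, the sufficient statistic $(1-t)M^{-1}F^\top o$ has the conditional law of $x_t$. We compare estimates of the $m$ signs $(-1)^{c_i}$.

**The optimal squared error is at most $0.1m$.** For a retained equation, rounding recovers $w_i$ except with probability $0.001$. Combining its parity with the sign of the direct observation of $c_i$ gives a guess of $z(i)$. These guesses are independently correct with probability at least $0.51$.

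Choose $z'$ agreeing with as many guesses as possible. Consider a fixed candidate whose parities differ from those of $z$ on more than $0.001m$ retained equations. By Hoeffding's inequality, it does at least as well as $z$ with probability at most $e^{-c_0m}$, where $c_0$ is absolute. For large $\alpha$, a union bound excludes all $2^n$ candidates of this kind. Estimating $c_i$ by the rounded $w_i$ plus $z'(i)$ modulo two then makes at most $(0.003+o(1))m$ errors in expectation. Each error costs 4.

**Simulating one equation.** Call $w_i$, together with the direct observations of $c_i$ and the $r_{i,l}$, *packet $i$*. We record three facts.

- The two laws $\mathcal N(\pm s\lambda,1)$ share a component of mass at least $1-2\lambda$.
- Given $c_i$ and $z$, put $\pi_i=c_i\oplus z(i)$. The law of $w_i$ contains, with mass $1-h2^{-b}$, the uniform law on $\{\pi_i+2j:h\le j<2^b\}$.
- Let $\varphi_0,\varphi_1$ be the laws of the direct observation of $c_i$, and let $\psi_0,\psi_1$ be these laws conditioned on a large symmetric interval. Their likelihood ratio is bounded there. Hence, for some constant $\eta'\in(0,p)$,
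$$\varphi_c\ge(1-p/2)\big[(1-\eta')\psi_c+\eta'\psi_{1-c}\big],\qquad\mathrm{TV}(\psi_0,\psi_1)\le0.1.$$

Take $b$ large and then $\lambda$ small. Each packet can then be generated by first declaring it *exceptional* with probability $p$, independently of all bits. An exceptional packet is drawn from an explicit residual law given $c_i$ and its slot variables. An ordinary packet is drawn using only $\pi_i$ and $\tilde c_i=c_i\oplus e_i$, with $e_i\sim\mathrm{Bernoulli}(\eta')$. The bit $\tilde c_i$ enters only through a draw from $\psi_{\tilde c_i}$.

The bit $\pi_i$ is uniform and independent of $z$, and $\tilde c_i=\pi_i\oplus z(i)\oplus e_i$. One noisy parity therefore suffices to simulate an ordinary packet. Likewise, the direct observation of $z_j$ needs its value only on an independent exceptional event of probability $p$.

**Exposing variables.** Expose every variable whose observation is exceptional or that occurs in an exceptional equation. For $p$ small relative to $1/(h\alpha)$, at most $n/4$ variables are exposed, with probability $1-o(1)$.

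Inspect the remaining slots only to determine whether they hold an exposed variable and, if so, which one. While some remaining equation has at most five unexposed slots, expose their variables and remove that equation.

If $\lceil n/25\rceil$ equations are removed, they all have at least $h-5$ slots in one set of at most $n/2$ variables. This has probability at most
$$2^{n+m}(h^52^{5-h})^{n/25}=o(1)$$
for large $h$. Otherwise the process stops with $n'\ge n/2$ unexposed variables. Every surviving equation has at least six unexposed slots. Given everything inspected, these slots are independent and uniform on the $n'$ variables.

**The reduction.** Run this exposure process by sampling slots only as they are inspected, and choose the exposed bits uniformly. Take a sparse parity instance on the $n'$ remaining variables, with noise rate $\eta'/h$.

Adding two samples with the same first index gives a sample with four independent uniform indices, and this pairing leaves at most $n'$ samples unused. Every integer at least six is a sum of threes and fours. So $O(n)$ samples supply the unexposed slots and a noisy parity for every surviving equation. Add independent flips to bring each noise rate to exactly $\eta'$.

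We can now build $M$ and simulate $o$. For a planted instance the simulation has the correct law, apart from the $o(1)$ failure event and rounding. For uniform labels, the surviving $\tilde c_i$ are independent uniform bits, independent also of $M$ and the $\pi_i$.

Suppose an efficient estimator $\hat g$ of the signs has expected squared error at most $m/2$. We may clip it to $[-1,1]^m$, and then $\mathbb E\sum_i\hat g_i(-1)^{c_i}\ge m/4$. Consider
$$\frac1m\sum_{i\text{ surviving}}\hat g_i(-1)^{\tilde c_i}.$$
In the planted case its mean is at least $1/4-p-1/(25\alpha)-2\eta'-o(1)\ge0.2$. With uniform labels its mean is at most $\mathrm{TV}(\psi_0,\psi_1)\le0.1$. Averaging fixes a value $n'\in[n/2,n]$ with constant advantage, contradicting the assumption.

For large $n$, every efficient estimator therefore has error greater than $m/2$. By orthogonality, its mean squared distance from the posterior mean is at least $0.4m$. A velocity $v$ gives the estimator $M^{-1}(x+(1-t)v)$, and $v^*$ gives the posterior mean. Since $\|M^{-1}\|=O(1)$ and $m=\Theta(L)$, part (b) follows. ∎
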